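# A Short Convergence Proof for Exact Q-Function Policy Iteration with Additive and Multiplicative Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Lai, Xiong and Shu for model-free policy iteration in discounted linear quadratic control with additive and multiplicative noises. Policy evaluation is exact, the initial gain is admissible, the state weight is positive semidefinite and the input weight is positive definite. The main observation is that a Lyapunov matrix of the current gain, plus a large multiple of its Q-function kernel, is a Lyapunov matrix of the next gain. For every discount factor in $[0,1)$, this gives convergence to the gain and kernel defined by the largest positive semidefinite solution of the stochastic Riccati equation. The proof uses no spectral theory, no detectability condition and no prior result on Riccati equations. If the Riccati equation has a positive definite solution for some discount factor below one, then for all discount factors near one the iterates are admissible and their limit is an optimal admissible gain.

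## I. Introduction

Policy iteration (PI) [2] is a basic method of reinforcement learning (RL). Its convergence for the linear quadratic regulator (LQR) goes back to Kleinman [3] and Hewer [4], and a model-free version based on Q-functions was given in [5]. Systems with multiplicative noise were treated in [1], [8], among others.

For systems with both additive and multiplicative noises, Lai, Xiong and Shu [1, Theorem 1] showed that the learned gains and Q-function kernels converge to the optimal ones. They extend Hewer's argument to an offline algorithm and then prove that the model-free algorithm is equivalent to it. To identify the limit, they take as known that a stochastic algebraic Riccati equation (SARE) has a unique positive definite solution.

For deterministic systems, Lee [6] gave a simple analysis directly on the kernels, with an exponential rate. It assumes detectability and takes the Riccati solution from classical theory. Na and Lee [7] analyzed a related actor-critic scheme with a positive definite state weight, where the kernel itself serves as a strict Lyapunov matrix.

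For a singular state weight the kernel need not be a strict Lyapunov matrix, and the main difficulty is to show that policy improvement preserves stability. Damm and Hinrichsen [9] handle this step for Newton's method by a contradiction argument, based on a Perron–Frobenius eigenvector of an adjoint operator. They obtain convergence to the largest Riccati solution; see also [10].

The aim of this paper is a simpler proof, and the convergence statement itself is not claimed as new. Firstly, preservation of stability is derived from an elementary fact: *where the greedy step gains nothing, it does not change the input.* The old Lyapunov function therefore still decreases in every direction in which the Q-function fails to decrease, and a weighted sum of the two decreases everywhere. Secondly, one comparison principle gives monotonicity and identifies the limit, so the Riccati solution is produced by the proof. Thirdly, an explicit condition on the discount factor is shown to give admissibility when the SARE has a positive definite solution. Finally, an example shows that this last hypothesis cannot be omitted.

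The monotone scheme is that of [2]–[4], and the formulation on kernels follows [6]. The weighted sum is justified by Finsler's lemma [11]. Adding an auxiliary function to a value function to obtain a Lyapunov function is also familiar [12], [13], but there the auxiliary function comes from a detectability assumption. Here it is inherited from the previous iterate.

*Notation:* A symmetric matrix is identified with its quadratic form, $X(z)=z^\top Xz$. For $z=(x,u)\in\mathbb R^n\times\mathbb R^m$ we also write $X(x,u)$, and denote the blocks of $X$ by $X_{xx},X_{xu},X_{ux},X_{uu}$. The relations $X\ge Y$ and $X>Y$ mean that $X-Y$ is positive semidefinite and positive definite, respectively. Expectation is written $\mathrm E$.

## II. Problem Description

The system is
$$x_{k+1}=Ax_k+Bu_k+(Cx_k+Du_k)d_k+w_k, \tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The initial state has zero mean and covariance $\Sigma_0$. The noise pairs $(d_k,w_k)\in\mathbb R\times\mathbb R^n$ are i.i.d., independent of $x_0$ and centered, with
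$$\mathrm E d_k^2=1,\qquad \mathrm E(d_kw_k)=0,\qquad \mathrm E(w_kw_k^\top)=W\ge0.$$
They need not be Gaussian. Inputs are square integrable and nonanticipating, so $z_k=(x_k,u_k)$ is independent of $(d_k,w_k)$. The cost is
$$V=\mathrm E\sum_{k\ge0}\gamma^kG(z_k),\qquad G=\operatorname{diag}(Q,R),$$
where $Q\ge0$, $R>0$ and $0\le\gamma<1$.

**Definition 1** [1]**.** A policy is *admissible* if $\mathrm E(x_kx_k^\top)$ converges to a limit that does not depend on $\Sigma_0$. A gain $L$ is admissible if the policy $u=Lx$ is.

For $z=(x,u)$, let $y_z=Ax+Bu+(Cx+Du)d$, where $d$ is distributed as $d_k$. For a gain $L$ and a symmetric $X$, put
$$(\mathcal T_LX)(z)=\mathrm E\,X(y_z,Ly_z),\qquad \tau_L(X)=\operatorname{tr}\Big(X\begin{bmatrix}I\\L\end{bmatrix}W\begin{bmatrix}I\\L\end{bmatrix}^{\top}\Big).$$
The map $\mathcal T_L$ is linear and order preserving. Since the cross terms containing $w_k$ have zero mean,
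$$\mathrm E\,X(x_{k+1},Lx_{k+1})=\mathrm E(\mathcal T_LX)(z_k)+\tau_L(X). \tag{2}$$
If $u_k=Lx_k$ for all $k\ge1$, repeated use of (2) gives
$$\mathrm E\,X(z_k)=\mathrm E(\mathcal T_L^kX)(z_0)+\sum_{j<k}\tau_L(\mathcal T_L^jX). \tag{3}$$

**Definition 2.** For $0\le\gamma\le1$, a gain $L$ is *$\gamma$-stable* if $\gamma\mathcal T_LY<Y$ for some $Y\ge0$. Such a $Y$ is called a *Lyapunov matrix* of $L$.

The next two lemmas are standard (cf. [14]). Proofs are included for completeness.

**Lemma 1.** *Let $0\le\gamma\le1$ and let $L$ be $\gamma$-stable. Then $(\gamma\mathcal T_L)^k\to0$ geometrically, and the equation $H=G+\gamma\mathcal T_LH$ has the unique solution*
$$H_L=\sum_{k\ge0}\gamma^k\mathcal T_L^kG\ \ge\ G.$$
*If $X\le G+\gamma\mathcal T_LX$, then $X\le H_L$. The same holds with both inequalities reversed.*

*Proof.* A Lyapunov matrix satisfies $Y>0$ and $\gamma\mathcal T_LY\le\theta Y$ for some $\theta\in(0,1)$. Every symmetric $X$ lies between $\pm cY$ for some $c$, so $(\gamma\mathcal T_L)^kX$ lies between $\pm c\theta^kY$. Hence the iterates of the order-preserving map $X\mapsto G+\gamma\mathcal T_LX$ converge to $H_L$ from every starting point. They increase if the first step increases, and decrease if it decreases. ∎

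**Lemma 2.** *A gain is admissible if and only if it is $1$-stable. In particular, an admissible gain is $\gamma$-stable for all $\gamma\in[0,1]$.*

*Proof.* A $1$-stable gain is admissible by (3) and Lemma 1. Conversely, let $L$ be admissible. Take $X=I$ in (3) and subtract the cases $\Sigma_0=2I$ and $\Sigma_0=I$. This shows that the trace of the nonnegative form $x\mapsto(\mathcal T_L^kI)(x,Lx)$ tends to zero, and hence $\mathcal T_L^{k+1}I\to0$. Choose $r$ with $\mathcal T_L^rI<I$. Then $\sum_{k<r}\mathcal T_L^kI$ is a Lyapunov matrix. ∎

The Q-function of a $\gamma$-stable gain $L$ is the cost of starting at $z_0=z$ and using $L$ afterwards. By (3), it equals
$$\mathcal Q_L(z)=H_L(z)+\frac{\gamma}{1-\gamma}\tau_L(H_L). \tag{4}$$

When $H_{uu}>0$, define the greedy gain $g(H)=-H_{uu}^{-1}H_{ux}$. The input $u=g(H)x$ is the *unique* minimizer of $H(x,\cdot)$. In particular,
$$\mathcal T_{g(H)}H\le\mathcal T_LH\qquad\text{for every }L. \tag{5}$$

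Finally, consider the following pair of equations for $P\ge0$ and $H\ge G$:
$$H(z)=G(z)+\gamma\,\mathrm E\,P(y_z),\qquad P(x)=\min_uH(x,u). \tag{6}$$
Eliminating $H$ gives the SARE of [1],
$$\begin{aligned}P={}&Q+\gamma A^\top PA+\gamma C^\top PC-\gamma^2(A^\top PB+C^\top PD)\\&\times(R+\gamma B^\top PB+\gamma D^\top PD)^{-1}(B^\top PA+D^\top PC).\end{aligned} \tag{7}$$
Eliminating $P$ gives the Bellman equation
$$H=G+\gamma\mathcal T_{g(H)}H,\qquad H\ge G. \tag{8}$$
Thus (6) matches the solutions $P\ge0$ of (7) with the solutions of (8), preserving order in both directions. Corresponding solutions satisfy $P\ge Q$, and $P>0$ if and only if $H>0$.

## III. Convergence of Model-Free RL

The algorithm below is [1, Algorithm 2] without its stopping test.

> **Algorithm 1: Q-function PI**
>
> **Input:** an admissible gain $L^{(0)}$. For $i=0,1,2,\dots$:
>
> **Policy Evaluation:** find the symmetric matrix $H^{(i)}$ satisfying, along the data,
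> $$\mathrm E H^{(i)}(z_k)=\mathrm E G(z_k)+\gamma\,\mathrm E H^{(i)}(x_{k+1},L^{(i)}x_{k+1})-\gamma\,\tau_{L^{(i)}}(H^{(i)}).$$
> **Policy Improvement:** set $L^{(i+1)}=g(H^{(i)})$.

**Assumption 1.** Policy evaluation is exact. That is, the expectations are exact, and the matrices $\mathrm E(z_kz_k^\top)$ used at each iteration span the symmetric matrices.

By (2), the additive noise cancels from the evaluation step. Under Assumption 1, that step is therefore
$$H^{(i)}=G+\gamma\mathcal T_{L^{(i)}}H^{(i)}. \tag{9}$$

**Remark 1.** Assumption 1 makes explicit the setting of the proof in [1], where $H^{(i)}$ is the exact kernel of $L^{(i)}$. Excitation is needed for the evaluation step to determine $H^{(i)}$ at all, which is why [1, Section V] adds probing noise to $u_k$. The statement of [1, Theorem 1] names the sample-average implementation, called Algorithm 3 there. However, its proof and the introduction of [1] concern the exact Algorithm 2. We prove the theorem in that sense and make no claim about sampling error.

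**Lemma 3** (Finsler [11])**.** *Let $M$ be symmetric and $N\ge0$. If $M(z)>0$ for every $z\ne0$ with $N(z)=0$, then $M+tN>0$ for some $t\ge0$.*

*Proof.* The open sets $\{z:M(z)+tN(z)>0\}$ increase with $t$ and cover the unit sphere. By compactness, one of them contains it. ∎

**Theorem 1.** *Let $Q\ge0$, $R>0$ and $0\le\gamma<1$. Let $L^{(0)}$ be admissible and let Assumption 1 hold. Then:*

1. *Algorithm 1 is well defined, every $L^{(i)}$ is $\gamma$-stable, and $G\le H^{(i+1)}\le H^{(i)}$.*
2. *The SARE has a largest solution $P^*\ge0$. With $H^*$ given by (6) and $L^*=g(H^*)$,*
$$H^{(i)}\to H^*,\qquad L^{(i)}\to L^*.$$
*Moreover, $H^*\le H_L$ for every $\gamma$-stable gain $L$, and so for every admissible one. The policies $L^{(i)}x$ converge to $L^*x$, and their Q-functions converge to $\mathcal Q^*(z)=H^*(z)+\frac{\gamma}{1-\gamma}\operatorname{tr}(P^*W)$.*
3. *Whenever the SARE has a unique positive definite solution, which is how [1] specifies the limit, that solution is $P^*$. This is always the case when $Q>0$.*

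*Proof.* 1) The gain $L^{(0)}$ is $\gamma$-stable by Lemma 2. Suppose that $L=L^{(i)}$ has a Lyapunov matrix $Y$. By Lemma 1, equation (9) has the unique solution $H=H_L\ge G$. Thus $H_{uu}\ge R>0$, and $K=L^{(i+1)}=g(H)$ is defined. By (9) and (5),
$$N:=H-\gamma\mathcal T_KH=G+\gamma(\mathcal T_LH-\mathcal T_KH)\ \ge\ G\ \ge\ 0. \tag{10}$$
Let $z\neq0$ satisfy $N(z)=0$. Then
$$\gamma\,\mathrm E\big[H(y_z,Ly_z)-H(y_z,Ky_z)\big]=0.$$
Since $Ky_z$ is the unique minimizer of $H(y_z,\cdot)$, either $\gamma=0$ or $Ky_z=Ly_z$ almost surely. In both cases
$$(Y-\gamma\mathcal T_KY)(z)=(Y-\gamma\mathcal T_LY)(z)>0.$$
Lemma 3 gives $t\ge0$ with $Y-\gamma\mathcal T_KY+tN>0$. This says that $Y+tH$ is a Lyapunov matrix of $K$. By (10) we also have $H\ge G+\gamma\mathcal T_KH$, so Lemma 1 yields $H\ge H_K=H^{(i+1)}$.

2) The decreasing sequence $H^{(i)}\ge G$ has a limit $H^*\ge G$. Since $H^*_{uu}\ge R$, the gains converge to $L^*=g(H^*)$. Passing to the limit in (9) shows that $H^*$ solves (8).

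By (5), any solution $\tilde H$ of (8) satisfies $\tilde H\le G+\gamma\mathcal T_L\tilde H$ for all $L$. Lemma 1 then gives
$$\tilde H\le H_L\qquad\text{for every $\gamma$-stable }L.$$
Taking $\tilde H=H^*$ gives $H^*\le H_L$. Taking $L=L^{(i)}$ and letting $i\to\infty$ gives $\tilde H\le H^*$. So $H^*$ is the largest solution of (8), and the corresponding $P^*$ is the largest positive semidefinite solution of (7). The Q-functions converge by (4), because $\tau_{L^*}(H^*)=\operatorname{tr}(P^*W)$.

3) If some solution of the SARE is positive definite, so is the largest one. This proves the first claim. If $Q>0$, then $P^*\ge Q>0$ and $G>0$. By (8), any solution $\tilde H$ is then a Lyapunov matrix of $L=g(\tilde H)$. Hence $\tilde H=H_L\ge H^*$, which forces $\tilde H=H^*$. ∎

**Remark 2.** Compared with [1], the proof has no offline algorithm, no equivalence lemma, no Kronecker-product spectral radius and no identity for the difference of consecutive gains. Unlike [1], [6], [7], it does not start from a known Riccati solution. Compared with [9], the eigenvector theorem for positive operators and the contradiction argument are replaced by the update $Y\mapsto Y+tH$. When $Q>0$, inequality (10) already makes $H$ a Lyapunov matrix of $K$. That is the classical argument, and Lemma 3 is all that is needed to extend it to every $Q\ge0$.

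## IV. Admissibility of the Learned Policies

A $\gamma$-stable gain need not be admissible. In [1, Lemma 6], admissibility for large $\gamma$ is obtained by reference to [12]. The following theorem proves it directly. Its extra hypothesis, a positive definite solution of the SARE, is taken as given in [1].

**Theorem 2.** *In the setting of Theorem 1, suppose that the SARE with some discount factor $\beta\in[0,1)$ has a positive definite solution. Let $S>0$ be the corresponding solution of (8) with discount factor $\beta$. (If $Q>0$, one can take $\beta=0$ and $S=G$.) Put $\bar H=\sum_{k\ge0}\mathcal T_{L^{(0)}}^kG$, and suppose that*
$$\beta\le\gamma<1,\qquad(1-\gamma)\bar H<(1-\beta)S, \tag{11}$$
*which holds for all $\gamma<1$ close enough to $1$. Then all the gains $L^{(i)}$ and $L^*$ are admissible, and $u=L^*x$ minimizes $V$ over all admissible policies.*

*Proof.* The series $\bar H$ converges by Lemmas 1 and 2. By (5), for every $L$,
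$$S\le G+\beta\mathcal T_LS\le G+\gamma\mathcal T_LS.$$
Lemma 1 and Theorem 1 therefore give $S\le H^{(i)}\le H^{(0)}\le\bar H$, and the same bounds hold for $H^*$.

Let $(L,H)$ be $(L^{(i)},H^{(i)})$ or $(L^*,H^*)$, and set $Y=\gamma H-\beta S\ge0$. Since $\gamma\mathcal T_LH=H-G$ and $\beta\mathcal T_LS\ge S-G$,
$$Y-\mathcal T_LY\ge(1-\beta)S-(1-\gamma)H>0.$$
So $L$ is admissible by Lemma 2.

For any admissible policy, (1) and (6) give
$$\mathrm E G(z_k)+\gamma\,\mathrm E P^*(x_{k+1})-\gamma\operatorname{tr}(P^*W)=\mathrm E H^*(z_k)\ge\mathrm E P^*(x_k),$$
with equality when $u_k=L^*x_k$. Multiply by $\gamma^k$ and sum. Since $\mathrm E P^*(x_k)$ is bounded,
$$V\ge\operatorname{tr}(P^*\Sigma_0)+\frac{\gamma}{1-\gamma}\operatorname{tr}(P^*W),$$
with equality for $u=L^*x$. ∎

For $\beta=0$, condition (11) is a version of the test in [1, Lemma 4] that covers all iterates at once.

**Remark 3.** The arguments of [1] use $R>0$, although its notation paragraph, read literally, specifies $Q>0$ and $R\ge0$. That reading is covered too. Put $R_0=R+\gamma B^\top QB+\gamma D^\top QD$. A null vector of $R_0$ is a null vector of every $H^{(i)}_{uu}$, so the algorithm is defined only if $R_0>0$. In that case, for every $L$ and $z\ne0$,
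$$(G+\gamma\mathcal T_LG)(z)\ge G(z)+\gamma\,\mathrm E\,Q(y_z)>0.$$
In the proof of Theorem 1, replace the bound $H_{uu}\ge R$ by $H_{uu}\ge R_0$, and in part 3) use the Lyapunov matrix $\tilde H+\gamma\mathcal T_L\tilde H$. Theorem 2 then applies with any $\beta\in(0,1)$.

## V. Numerical Example

Take $Q=0$, $R=1$ and the scalar system
$$x_{k+1}=(ax_k+u_k)\big(1+\tfrac12d_k\big)+w_k.$$
A gain $L$ is admissible exactly when $\tfrac54(a+L)^2<1$. With $\kappa=5\gamma/4$, the SARE and the greedy gain are
$$P=\frac{\kappa a^2P}{1+\kappa P},\qquad L=-\frac{\kappa aP}{1+\kappa P}.$$

First let $a=2$ and $\gamma=4/5$. The system is unstable and the cost does not penalize its state, so arguments based on detectability do not apply. The SARE has the two solutions $0$ and $3$. Starting from $L^{(0)}=-2$, Algorithm 1 gives the following values, where $P^{(i)}=H^{(i)}(1,L^{(i)})$.

| $i$ | $0$ | $1$ | $2$ | limit |
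|---|---|---|---|---|
| $L^{(i)}$ | $-2$ | $-8/5$ | $-128/85$ | $-3/2$ |
| $P^{(i)}$ | $4$ | $64/21$ | $16384/5461$ | $3$ |

The iteration selects the larger solution, as Theorem 1 states.

Next let $a^2=4/5$ and $L^{(0)}=-a$. For every $\gamma<1$, the only nonnegative solution of the SARE is $P^*=0$. Theorem 1 still gives convergence, but the limit $L^*=0$ is not admissible. Thus, for singular $Q$, the positive definite solution in [1, Lemma 5] need not exist, and the corresponding hypothesis of Theorem 2 cannot be omitted.

## VI. Conclusions

An elementary proof has been given that exact Q-function PI converges from any admissible gain, for $Q\ge0$, $R>0$ and every discount factor in $[0,1)$. Stability in the discounted sense passes from one gain to the next through the update $Y\mapsto Y+tH$, and one comparison principle gives the rest. When the SARE has a positive definite solution for some discount factor below one, condition (11) makes all the iterates admissible and their limit optimal among admissible policies.
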